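# A Data-Driven Kernel Estimator That Eventually Beats the Empirical Distribution Function in Kolmogorov Distance for Every Continuous Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct an explicit data-driven bandwidth for the kernel estimator of a cumulative distribution function (CDF), for independent identically distributed real observations and a bounded, even, compactly supported probability kernel. For every continuous CDF, the estimator is almost surely strictly closer to the true CDF than the empirical CDF is, in Kolmogorov distance, at all large sample sizes. No density is assumed, and the result is uniform: the probability of a failure at some sample size $n\ge m$ is at most $C/\log m$, where $C$ depends only on the kernel. If there is a density of $L_2$-smoothness $\beta\in(0,1]$ with a finite moment of some positive order, the same estimator gains at least $n^{-(\beta+1)/(2\beta+1)}$, up to a logarithmic factor. For $\beta=1$, no estimator achieves a better exponent uniformly over the class. Our estimator also satisfies the law of the iterated logarithm for $L_p$-norms at every continuous CDF.

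**Keywords:** kernel estimator; empirical CDF; Kolmogorov distance; data-driven bandwidth; LIL

**MSC:** 60F15; 62G05; 62G30

## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables with a common unknown cumulative distribution function (CDF) $F$, and let
$$F_n(x)=\frac1n\sum_{i=1}^n I(X_i\le x)$$
be the empirical CDF. Write $\|\cdot\|$ for the supremum norm and $a_n=\sqrt{2\log\log n/n}$. For continuous $F$, Smirnov (1944) [1] and Chung (1949) [2] obtained the law of the iterated logarithm (LIL)
$$\limsup_{n\to\infty}a_n^{-1}\|F_n-F\|=\tfrac12\quad\text{a.s.}\tag{1}$$
Its analogue for $1\le p<\infty$ is due to Finkelstein (1971) [3] when $p=2$, and to Gajek, Kałuszka, and Lenic (1996) [4] in general:
$$\limsup_{n\to\infty}a_n^{-1}\Big[\int|F_n-F|^p\,dF\Big]^{1/p}=\frac12\Big(\frac{p(p+2)}{\pi}\Big)^{1/2}\Big(\frac2{p+2}\Big)^{1/p}\frac{\Gamma(1/p+1/2)}{\Gamma(1/p)}\quad\text{a.s.}\tag{2}$$

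The usual continuous alternative to $F_n$ is the kernel estimator of Nadaraya (1964) [5] and Yamato (1973) [6],
$$\hat F_{n,h}(x)=\int F_n(x-hz)\,k(z)\,dz,\tag{3}$$
where $k$ is a probability density and $h\ge0$. In particular, $\hat F_{n,0}=F_n$. Under smoothness and bandwidth conditions, Winter (1979) [7] proved (1) for this estimator, and Mason and Swanepoel (2013) [8] obtained such laws uniformly in the bandwidth. Cheng (2024) [9], the starting point of the present paper, proved (2) for it when $F''$ is bounded and $h$ tends to zero quickly enough. The proof there shows that $\|\hat F_{n,h}-F_n\|=o(a_n)$ a.s.

These theorems do not say which of the two estimators is closer to $F$ for the sample at hand. The known advantages of smoothing concern expected losses; see Reiss (1981) [10], Golubev and Levit (1996) [11], and Chacón, Monfort, and Tenreiro (2014) [12]. Comparisons for individual samples are known under shape constraints. For example, Marshall (1970) [13] showed that the least concave majorant of $F_n$ is never farther than $F_n$ from a concave $F$.

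Smoothing can also do harm. Hjort and Walker (2001) [14] showed that a bandwidth optimal for the density moves (3) outside the usual confidence bands around $F_n$. Giné and Nickl (2009) [15] gave a data-driven choice that retains the limit law of $F_n$. Closest to our question is Zieliński (2007) [16]. He showed that deterministic bandwidths admit no Dvoretzky–Kiefer–Wolfowitz inequality valid for all continuous $F$, and he recovered one by taking $h$ below the smallest spacing of the sample. That estimator stays within $1/n$ of $F_n$, so it cannot gain more than $1/n$.

We show that smoothing can be made strictly better than $F_n$ with no assumption on $F$ beyond continuity. For a bounded, even, compactly supported kernel, we give a bandwidth $\hat h_n$ such that
$$\|\hat F_{n,\hat h_n}-F\|<\|F_n-F\|\quad\text{for all large }n,\ \text{a.s.},$$
with a bound on the failure probability that is uniform over all continuous $F$. For compactly supported Lipschitz densities, the gain is at least $n^{-2/3}$ up to a logarithmic factor, and this exponent is optimal among all estimators. We know of no published comparison of this kind that holds over all continuous distributions.

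The obstacle is that the bias at a given point cannot be bounded from the data with the required precision; compare Low (1997) [17]. However, the bias matters only where $|F_n-F|$ is nearly maximal. That location is random, and it changes so slowly that all sample sizes between $N$ and $2N$ cost only a power of $\log N$ in a union bound. It therefore suffices to control a sum of squares of local biases, and such a sum can be estimated accurately.

Section 2 defines the bandwidth and states the results, and Section 3 proves them. Several ingredients are borrowed. Rotation invariance of the empirical process is classical, as is the uniform law of the location of its maximum (Birnbaum and Pyke (1958) [18]). Moving boundaries are removed by the Cameron–Martin formula and Hölder's inequality, as in Aurzada and Dereich (2013) [19]. Estimating a squared bias by a $U$-statistic follows Robins and van der Vaart (2006) [20]. The lower bound uses a Gaussian prior, in the spirit of [11], and the familiar symmetry of the resulting posterior.

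## 2. Assumptions and the Main Results

**Assumption 1.** *The kernel $k$ is a bounded, even probability density that vanishes outside $[-1,1]$.*

We now define the bandwidth. For $n\ge4$, let $N$ be the power of two with $N\le n<2N$, and put
$$L=\log N,\qquad J=3\log_2N,\qquad t=\frac1{NL^8},\qquad \kappa=\lceil NL^{-8}\rceil .$$
For $0\le l\le J$ and $i\in\mathbb Z$, let $\nu_{l,i}$ count the observations among $X_1,\dots,X_N$ in the cell $I_{l,i}=(i2^{-l},(i+1)2^{-l}]$. Set
$$\hat S_l=\frac{\sum_i(\nu_{l,i}-\nu_{l,i-1})^2-2N}{N(N-1)} .$$
This statistic measures how far $F$ is from being linear at scale $2^{-l}$. With $X_{(1)}\le\dots\le X_{(N)}$ the order statistics of the first $N$ observations, define
$$R_N=X_{(N+1-\kappa)}-X_{(\kappa)},\qquad \delta_n=\min_{1\le a<b\le n}|X_a-X_b| .$$
A level $j\in\{0,\dots,J\}$ is *accepted* if
$$\delta_N>N^{-3},\qquad 2^jR_N\le NL^{-8},\qquad \max_{j\le l\le J}\hat S_l\le t.\tag{4}$$
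If some level is accepted, let $\hat\jmath$ be the smallest one and put
$$\hat h_n=2^{-\hat\jmath},\qquad \hat\gamma_n=\frac{1}{2L^4\sqrt{N(1+2^{\hat\jmath}R_N)}} .\tag{5}$$
Otherwise put $\hat h_n=\delta_n/2$, which is a bandwidth of the type used in [16], and $\hat\gamma_n=0$. In both cases write $\hat F_n=\hat F_{n,\hat h_n}$. The margin $\hat\gamma_n$ is also computed from the data.

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on $k$, such that for every continuous CDF $F$ and every $m\ge4$,*
$$P_F\Big(\|\hat F_n-F\|<\|F_n-F\|-\hat\gamma_n\ \text{ for all }n\ge m\Big)\ge1-\frac C{\log m}.\tag{6}$$
*In particular, for every continuous $F$, almost surely $\|\hat F_n-F\|<\|F_n-F\|$ for all large $n$.*

**Remark 1.** If $F$ has an atom, then almost surely a tie occurs, and $\hat F_n=F_n$ for all large $n$. Thus $\hat F_n$ is eventually no worse than $F_n$ for any distribution on the line. No deterministic positive bandwidths $h_n$ can satisfy (6), even with margin zero. Indeed, the error of (3) is close to $1/2$ when $F$ is concentrated on an interval much shorter than $h_n$.

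For this bandwidth, the conclusions of [9] need no smoothness.

**Corollary 1.** *Under Assumption 1, for every continuous $F$ we have $\|\hat F_n-F_n\|=o(a_n)$ a.s. Consequently (1), and (2) for every $1\le p<\infty$, hold with $\hat F_n$ in place of $F_n$.*

Next we quantify the gain. For $0<\beta\le1$ and $\mu,M>0$, let $\mathcal F(\beta,\mu,M)$ consist of the CDFs with a density $f$ such that
$$\|f(\cdot+z)-f\|_{L_2(\mathbb R)}\le M|z|^\beta\quad(z\in\mathbb R),\qquad \int|x|^\mu f(x)\,dx\le M .$$
The estimator does not use these parameters.

**Theorem 2.** *Under Assumption 1, there is a constant $C=C(k,\beta,\mu,M)$ such that for every $F\in\mathcal F(\beta,\mu,M)$ and every $m\ge4$,*
$$P_F\Big(\|\hat F_n-F\|<\|F_n-F\|-\frac{n^{-(\beta+1)/(2\beta+1)}}{(\log n)^{8+4/\mu}}\ \text{ for all }n\ge m\Big)\ge1-\frac C{\log m}.$$

Up to logarithms, this guarantees a gain of $n^{-2/3}$ for a normal distribution, and $n^{-3/4}$ for a uniform or exponential distribution.

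Let $\mathcal G$ be the class of CDFs whose density vanishes outside $[-1,1]$ and is Lipschitz on $\mathbb R$ with constant $3$. Then $\mathcal G\subset\mathcal F(1,1,6)$. By an estimator we mean any function $T_n(x)$ that is measurable in $X_1,\dots,X_n$ and right-continuous in $x$.

**Theorem 3.** *For every sequence of estimators $T_n$,*
$$\limsup_{n\to\infty}\ \inf_{F\in\mathcal G}P_F\Big(\|T_n-F\|<\|F_n-F\|-n^{-2/3}(\log n)^3\Big)\le\frac12 .$$

**Remark 2.** The strict comparison is proved for the Kolmogorov distance only. For $p<\infty$ we prove just the LIL. Optimality of the exponent is proved only for $\beta=1$. The powers of the logarithm have not been optimized, and (4) is meant for very large samples.

## 3. Proof

Until the proof of Theorem 3, $F$ is continuous. Constants $C$ may change from line to line and, unless stated otherwise, depend only on $k$. We assume that $N$ exceeds such a constant, since smaller $N$ are covered by enlarging $C$.

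The variables $U_i=F(X_i)$ are independent and uniform. Put
$$\alpha_n(u)=\sum_{i=1}^n\{I(U_i\le u)-u\},\qquad 0\le u\le1 .$$
Almost surely, no $U_i$ is one of the countably many values that $F$ takes throughout a nondegenerate interval. Hence
$$n(F_n-F)=\alpha_n\circ F,\qquad n\|F_n-F\|=\|\alpha_n\|,\qquad F(X_i-z)<F(X_i)<F(X_i+z)\ \ (z>0).\tag{7}$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each at most $b$ and with total variance $v$, exceeds $\sqrt{2vx}+bx$ with probability at most $e^{-x}$.

We also use the theorem of Komlós, Major, and Tusnády (1975) [21]. For each $n$, one can construct $\alpha_n$ together with a Brownian bridge $B$ so that
$$P\big(\|\alpha_n-\sqrt n\,B\|>c_1\log n+x\big)\le c_2e^{-c_3x}\qquad(x\ge0),\tag{8}$$
where $c_1,c_2,c_3$ are positive absolute constants.

The first lemma says that a fixed point is unlikely to be nearly extremal at any time between $N$ and $2N$.

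**Lemma 1.** *For all $u\in[0,1]$ and $\sigma\ge0$,*
$$P\Big(\min_{N\le n\le2N}\big\{\|\alpha_n\|-|\alpha_n(u)|\big\}\le\sigma\Big)\le CL^3\,\frac{(\sigma+L)^2}{N}.$$

**Proof.** On this event there is an $n$ for which $\sup_v\{\alpha_n(v)-\alpha_n(u)\}\le\sigma$ or $\sup_v\{\alpha_n(u)-\alpha_n(v)\}\le\sigma$. Replacing each $U_i$ by $U_i-u$ modulo $1$ turns the first supremum into $\sup_v\alpha_n(v)$, simultaneously for all $n$. Replacing $U_i$ by $u-U_i$ modulo $1$ does the same for the second. So it suffices to bound
$$P\Big(\min_{N\le n\le2N}\ \sup_v\alpha_n(v)\le\sigma\Big).$$

Let $0\le m\le N/(4L^3)$. Apply Bernstein's inequality with $x=2L$ at the points $v=i/N$, $1\le i\le N$. Between these points, use $\alpha_m(v)\le\alpha_m(i/N)+1$ for $(i-1)/N<v\le i/N$. With probability at least $1/2$, we obtain
$$\alpha_m(v)\le4L+L^{-1}\sqrt{Nv(1-v)}\quad\text{for all }v.\tag{9}$$

Split $\{N,\dots,2N\}$ into at most $CL^3$ runs of consecutive integers, each of diameter at most $N/(4L^3)$. Fix a run, with last element $n_1$. Condition on the first $n$ in the run with $\sup_v\alpha_n(v)\le\sigma$, and apply (9) to the independent increment $\alpha_{n_1}-\alpha_n$. The probability that such an $n$ exists is then at most
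$$2P\big(\alpha_{n_1}(v)\le\sigma+4L+L^{-1}\sqrt{Nv(1-v)}\ \text{ for all }v\big).$$
By (8), this is at most $C/N+2q$, where
$$q=P\big(B(v)\le\tau+L^{-1}\sqrt{v(1-v)}\ \text{ for all }v\big),\qquad \tau=\frac{\sigma+CL}{\sqrt N}\ge N^{-1/2}.$$

Let $g(v)=L^{-1}\big(\sqrt{v(1-v)+\tau^2}-\tau\big)$. Then $g(0)=g(1)=0$ and $L^{-1}\sqrt{v(1-v)}\le g(v)+\tau$. Moreover,
$$\int_0^1g'^2\le\frac1{4L^2}\int_0^1\frac{dv}{v(1-v)+1/N}\le\frac1L .$$
The Cameron–Martin formula, followed by Hölder's inequality with exponents $L$ and $L/(L-1)$, gives
$$q\le P\big(\sup(B-g)\le2\tau\big)\le P(\sup B\le2\tau)^{1-1/L}\exp\Big(\frac{L-1}2\int_0^1g'^2\Big).$$
Now $P(\sup B\le2\tau)=1-e^{-8\tau^2}\le8\tau^2$ and $\tau^{-2/L}\le N^{1/L}=e$. Thus $q\le C\tau^2$, and summing over the runs proves the lemma. □

We next introduce the population counterparts of the statistics in (4):
$$p_{l,i}=P(X_1\in I_{l,i}),\qquad S_l=\sum_i(p_{l,i}-p_{l,i-1})^2,\qquad V=\sum_ip_{J,i}^2 .$$
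By continuity of $F$, we can choose $r>0$ with
$$P(|X_1-X_2|\le r)=N^{-3/2}.\tag{10}$$
Finally, put
$$\varepsilon=L^{-7},\qquad x_-=\inf\{x:F(x)\ge\varepsilon\},\qquad x_+=\sup\{x:F(x)\le1-\varepsilon\},\qquad R=x_+-x_-.$$

**Lemma 2.** *We have $\max_ip_{l,i}\le2S_l^{1/3}$ for every $l$. Moreover, there is an event $E_N$ with $P(E_N^c)\le CN^{-1/4}$ on which*
$$|\hat S_l-S_l|\le\tfrac12\max(S_l,t)\quad(0\le l\le J),\qquad \delta_N\le r,\qquad R\le R_N.$$

**Proof.** Fix $l$ and drop it from the notation. Let $p^*=p_{i_0}$ be the largest cell probability. By the Cauchy–Schwarz inequality,
$$p_{i_0+a}\ge p^*-\sqrt{aS}\ge p^*/2\qquad\text{for all integers }0\le a\le (p^*)^2/(4S).$$
Summing over $a$ gives $(p^*)^3/(8S)\le1$, which is the first claim.

A $U$-statistic of order two with symmetric kernel $w$ has variance at most
$$4N^{-1}Ew_1(X_1)^2+4N^{-2}Ew(X_1,X_2)^2,\qquad w_1(x)=Ew(x,X_2).\tag{11}$$
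The statistic $\hat S$ is of this form, with mean $S$. Its kernel equals $2$ for points in the same cell, $-1$ for points in adjacent cells, and $0$ otherwise. Hence
$$Ew_1^2=\sum_ip_i(2p_i-p_{i-1}-p_{i+1})^2\le4p^*S,\qquad Ew^2\le6p^*.$$
It follows that $\operatorname{Var}\hat S\le C(S^{4/3}/N+S^{1/3}/N^2)$. By Chebyshev's inequality,
$$P\big(|\hat S-S|>\tfrac12\max(S,t)\big)\le C\big(t^{-2/3}N^{-1}+t^{-5/3}N^{-2}\big)\le CN^{-1/3}L^{40/3}.$$
The sum over $0\le l\le J$ is at most $CN^{-1/4}$.

Next take $w(x,y)=I(|x-y|\le r)$. By (10), every interval of length $r$ has probability at most $N^{-3/4}$. So $w_1\le2N^{-3/4}$, while $Ew_1=Ew^2=N^{-3/2}$. The corresponding $U$-statistic vanishes when $\delta_N>r$. Hence (11) and Chebyshev's inequality give $P(\delta_N>r)\le8N^{-1/4}+4N^{-1/2}$.

Finally, $N\varepsilon\ge2\kappa$. By Chebyshev's inequality, outside an event of probability $8/(N\varepsilon)$, at least $\kappa$ of $U_1,\dots,U_N$ lie below $\varepsilon$ and at least $\kappa$ lie above $1-\varepsilon$. In that case $R\le R_N$. □

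**Lemma 3.** *Let $0\le j\le J$, $h=2^{-j}$, and $b(x)=\int F(x-hz)k(z)\,dz-F(x)$. Then*
$$\Big(\sum_i\sup_{I_{j,i}}b^2\Big)^{1/2}\le3\Big(\sum_{l=j}^J\sqrt{S_l}+\sqrt V\Big).$$

**Proof.** Write $[g]=(\sum_i\sup_{I_{j,i}}g^2)^{1/2}$, which is a norm, and $\mathcal Kg(x)=\int g(x-hz)k(z)\,dz$. The values of $\mathcal Kg$ on a cell of level $j$ involve only that cell and its two neighbors, so $[\mathcal Kg]\le\sqrt3\,[g]$.

Let $F^{[l]}$ be the linear interpolant of $F$ at the points $i2^{-l}$. On $I_{l-1,i}$, the function $F^{[l]}-F^{[l-1]}$ is a tent of height $(p_{l,2i}-p_{l,2i+1})/2$. Also $|F-F^{[J]}|\le p_{J,i}$ on $I_{J,i}$. Therefore
$$[F-F^{[j]}]\le\sqrt V+\frac12\sum_{l=j+1}^J\sqrt{S_l}.$$
Consider the affine function that agrees with $F^{[j]}$ on $I_{j,i}$. On the two neighboring cells, it differs from $F^{[j]}$ by at most
$$\max\big(|p_{j,i}-p_{j,i-1}|,\ |p_{j,i+1}-p_{j,i}|\big).$$
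Since $k$ is even, $\mathcal K$ preserves affine functions. Hence $[\mathcal KF^{[j]}-F^{[j]}]\le\sqrt{2S_j}$, and
$$[b]\le\sqrt{2S_j}+(1+\sqrt3)\,[F-F^{[j]}].\qquad\square$$

**Proof of Theorem 1.** We show that the inequality inside (6) fails for some $N\le n<2N$ with probability at most $CL^{-2}$. Summing over the powers of two $N>m/2$ then gives (6). For $h>0$, the function $\hat F_{n,h}-F$ is continuous and vanishes at infinity. Its norm is therefore attained, and it suffices to prove strict inequality at each point.

*Step 1: regular levels.* Call $j\in\{0,\dots,J\}$ *regular* if
$$V\le N^{-3/2},\qquad 2^jR\le NL^{-8},\qquad \max_{j\le l\le J}S_l\le2t .$$
This property is not random. On $E_N$, every accepted level is regular. Indeed, the last two conditions follow directly from Lemma 2 and (4). For the first, $r\ge\delta_N>N^{-3}=2^{-J}$, so (10) gives $V\le N^{-3/2}$.

Fix a regular $j$, let $h$ and $b$ be as in Lemma 3, and put
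$$b_i=2N\sup_{I_{j,i}}|b|,\qquad s=\frac1{L^4}\sqrt{\frac N{1+2^jR}} .$$
Lemma 3 gives
$$\sum_ib_i^2\le CN^2\big(L^2t+N^{-3/2}\big)\le CNL^{-6}.\tag{12}$$
By (7),
$$n\{\hat F_{n,h}(x)-F(x)\}=\int\alpha_n(F(x-hz))\,k(z)\,dz+nb(x).\tag{13}$$
Call a pair $(n,x)$, with $N\le n<2N$, *bad for $j$* if
$$n|\hat F_{n,h}(x)-F(x)|\ge\|\alpha_n\|-s .$$
We will show that, outside an event of probability $CL^{-2}$, no regular level has a bad pair.

*Step 2: central cells.* Let $I_i^+$ be the union of $I_{j,i}$ and its two neighbors. Call $i$ *central* if $I_i^+$ meets $[x_-,x_+]$. There are at most $4(1+2^jR)$ central indices.

Suppose that $(n,x)$ is bad and $x\in I_{j,i}$. By (13),
$$\int\big\{\|\alpha_n\|-|\alpha_n(F(x-hz))|\big\}k(z)\,dz\le s+b_i .$$
The expression in braces is nonnegative. It is therefore at most $2(s+b_i)$ on a set of $z\in[-1,1]$ having probability at least $1/2$ under $k$. Consequently the random set
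$$A_i=\Big\{y\in I_i^+:\ \min_{N\le n\le2N}\big\{\|\alpha_n\|-|\alpha_n(F(y))|\big\}\le2(s+b_i)\Big\}$$
has Lebesgue measure at least $h/(2\|k\|)$.

By Fubini's theorem and Lemma 1, the expected measure of $A_i$ is at most $ChL^3(s+b_i+L)^2/N$. We apply Markov's inequality, sum over the central indices, and use (12). The probability of a bad pair in a central cell is at most
$$\frac{CL^3}N\Big\{(1+2^jR)(s^2+L^2)+\sum_ib_i^2\Big\}\le CL^{-3}.$$
There are at most $J+1\le CL$ regular levels, so their total contribution is at most $CL^{-2}$.

*Step 3: the remaining cells.* Put $\sigma_0=\sqrt N L^{-5/2}$. The process $\alpha_n(u)/(1-u)$ is a martingale in $u$, and $\sup_{u\le\varepsilon}|\alpha_n(u)|$ is a submartingale in $n$. Applying Doob's inequality twice gives
$$E\max_{n\le2N}\ \sup_{u\le\varepsilon}\alpha_n(u)^2\le CN\varepsilon .$$
The same bound holds for $u\ge1-\varepsilon$, by reflection. Combine this with Lemma 1 at $u=0$ and $\sigma=2\sigma_0$. Outside an event of probability $CL^{-2}$, which does not depend on $j$, we have
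$$\sup_{\min(u,1-u)\le\varepsilon}|\alpha_n(u)|\le\sigma_0\quad\text{and}\quad\|\alpha_n\|>2\sigma_0\qquad(N\le n\le2N).$$
By (12), $s+b_i\le C\sqrt NL^{-3}\le\sigma_0$. If $i$ is not central, then $\min(F,1-F)\le\varepsilon$ on $I_i^+$. Hence, for $x\in I_{j,i}$, (13) gives
$$n|\hat F_{n,h}(x)-F(x)|\le\sigma_0+b_i<\|\alpha_n\|-s .$$
This proves the assertion at the end of Step 1.

On $E_N$, if some level is accepted, then $\hat\jmath$ is regular and $R\le R_N$. For this level, $s/n\ge s/(2N)\ge\hat\gamma_n$. This settles the case in which a level is accepted.

*Step 4: no level is accepted.* Now $h=\delta_n/2>0$, and $h\le r$ on $E_N$. The windows $(X_a-h,X_a+h)$, $a\le n$, are disjoint. Since $k$ is even,
$$\|\hat F_n-F_n\|\le\frac1{2n},\qquad \hat F_n(X_a)=F_n(X_a)-\frac1{2n}.\tag{14}$$
Write $D=\|F_n-F\|>0$, and suppose that $\hat F_n(x)-F(x)\ge D$. By (14), $x$ is not an observation.

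Assume first that $x$ lies in none of the intervals $(X_a-h,X_a)$. Then $\hat F_n(x)\le F_n(x)$. If there is no observation to the left of $x$, then $F_n(x)-F(x)\le0$. Otherwise, let $X_a$ be the nearest such observation. By (7),
$$F_n(x)-F(x)<F_n(X_a)-F(X_a)\le D .$$
Both cases contradict the choice of $x$.

Thus $x\in(X_a-h,X_a)$ for some $a$. By monotonicity of $\hat F_n$ and (14),
$$D\le\hat F_n(X_a)-F(x)\le D-\frac1{2n}+F(X_a)-F(x).$$
The case $F(x)-\hat F_n(x)\ge D$ is the mirror image. In either case, on $E_N$, a failure at $x$ implies that for some $a$,
$$|x-X_a|\le r,\qquad |F(x)-F(X_a)|\ge\frac1{4N},\qquad |\alpha_n(F(x))|\ge\|\alpha_n\|-\frac12 .\tag{15}$$
The last inequality comes from (14).

Let $u_i=i/(8N)$ for $0\le i\le8N$. Call $i<8N$ *dense* if the set $\{y:u_i<F(y)<u_{i+1}\}$ has diameter at most $r$. These sets are disjoint and have probability $1/(8N)$ each. By (10), there are at most $64\sqrt N$ dense indices.

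The first two parts of (15) show that $F(x)$ is within $1/(4N)$ of some $u_i$ with $i$ dense. Choose consecutive grid points with $u_{i'}\le F(x)\le u_{i'+1}$. They belong to a nonrandom set of at most $C\sqrt N$ points. Also
$$\alpha_n(u_{i'})-\tfrac14\le\alpha_n(F(x))\le\alpha_n(u_{i'+1})+\tfrac14 .$$
By the last part of (15), one of these two grid points $u$ satisfies $\|\alpha_n\|-|\alpha_n(u)|\le1$. Lemma 1 bounds the probability that this happens for some $N\le n<2N$ by $CL^5N^{-1/2}$.

Adding the probabilities from Steps 2–4 and $P(E_N^c)$ gives $CL^{-2}$, as required. □

**Proof of Corollary 1.** By the Borel–Cantelli lemma, $E_N$ occurs for all large powers of two $N$, almost surely. If no level is accepted, (14) applies. Otherwise $\hat\jmath$ is regular, and Lemma 2 shows that each cell of that level has probability at most $2(2t)^{1/3}$. By (12) and (13),
$$n\|\hat F_n-F_n\|\le C\sqrt NL^{-3}+\sup_{|u-v|\le4(2t)^{1/3}}|\alpha_n(u)-\alpha_n(v)| .$$
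Finkelstein's theorem [3] states that $\alpha_n/(na_n)$ is almost surely relatively compact in the supremum norm, with continuous limit points. Since $t\to0$, the right side is $o(na_n)$. As in [9], (1) and (2) now transfer to $\hat F_n$ by the triangle inequality. □

**Proof of Theorem 2.** Here constants may also depend on $\beta,\mu,M$. By the Cauchy–Schwarz inequality on each cell,
$$S_l\le2^{-l}\|f-f(\cdot-2^{-l})\|_{L_2}^2\le M^22^{-l(2\beta+1)} .$$
Let $j_0$ be the least nonnegative integer with $M^22^{-j_0(2\beta+1)}\le t/2$. Then
$$2^{j_0}\le C(NL^8)^{1/(2\beta+1)},$$
and $j_0\le J$ for large $N$. On $E_N$ we have $\hat S_l\le t$ for all $j_0\le l\le J$.

Let $\bar f(x)=\int_0^1f(x+z)\,dz$. Minkowski's inequality gives $\|f-\bar f\|_{L_2}\le M$, and $\|\bar f\|_{L_2}\le1$. The density of $X_1-X_2$ is therefore bounded by $\|f\|_{L_2}^2\le(M+1)^2$. It follows that $P(\delta_N\le N^{-3})\le C/N$.

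With $x_0=(2ML^8)^{1/\mu}$, Markov's inequality gives $P(|X_1|>x_0)\le L^{-8}/2$. By Chebyshev's inequality, outside an event of probability $2/\kappa$, fewer than $\kappa$ of the first $N$ observations lie outside $[-x_0,x_0]$. In that case $R_N\le2x_0$. Since $\beta>0$, this also gives $2^{j_0}R_N\le NL^{-8}$ for large $N$.

Thus $j_0$ is accepted outside an event of probability $CN^{-1/4}$. Then $\hat\jmath\le j_0$, and (5) yields
$$\hat\gamma_n\ge C^{-1}N^{-(\beta+1)/(2\beta+1)}L^{-4-4/(2\beta+1)-4/\mu}\ge\frac{n^{-(\beta+1)/(2\beta+1)}}{(\log n)^{8+4/\mu}}$$
for large $N$. Sum the exceptional probabilities over $N>m/2$ and apply Theorem 1. □

**Proof of Theorem 3.** In this proof, put
$$L=\log n,\qquad d=\lfloor n^{1/3}L^{-3}\rfloor,\qquad \rho=L^{5/4}\sqrt{d/n},\qquad \eta=n^{-2/3}L^3 .$$
Note that $n\rho^3\to0$. On $[0,1]$, let $\psi_j(v)=\sqrt2\cos(\pi jv)$ and $\Psi_j(v)=\int_0^v\psi_j$. For $\theta\in\mathbb R^d$, set
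$$g_\theta=\sum_{j\le d}\theta_j\psi_j,\qquad G_\theta(v)=v+\sum_{j\le d}\theta_j\Psi_j(v).$$
Let $F_0$ have the density $(1-|x|)_+$. If $\|g_\theta\|\le1$ and $\|g_\theta'\|\le1$, then $G_\theta\circ F_0\in\mathcal G$.

We transform the observations to $Y_i=F_0(X_i)$, with empirical CDF $G_n$, and the estimator to $T=T_n\circ F_0^{-1}$. This preserves the error of the empirical CDF and does not increase that of the estimator. So it suffices to work on $[0,1]$.

*Step 1: the prior.* Under $\Pi$, let the $\theta_j$ be independent and $N(0,d/(nj))$. Put $\lambda_j=d/(d+j)$ and $\lambda\theta=(\lambda_j\theta_j)_{j\le d}$. We have
$$\sum_j\operatorname{Var}\theta_j\le\frac{dL}n,\qquad \sum_jj^2\operatorname{Var}\theta_j\le L^{-9},\qquad \sum_j\frac{(1-\lambda_j)^2}{j^2}\operatorname{Var}\theta_j\le\frac L{nd}.$$
A sine or cosine polynomial $Q$ of degree at most $d$ in $\pi v$ satisfies $\|Q'\|\le\pi d\|Q\|$. Its norm is therefore at most twice its maximum modulus on the grid $\{i/n\}$. Gaussian tail bounds on this grid show that $\Pi(H)\to1$, where
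$$H=\big\{\theta:\ \|g_\theta\|\le\rho,\ \|g_{\lambda\theta}\|\le\rho,\ \|g_\theta'\|\le1,\ \|G_\theta-G_{\lambda\theta}\|\le\eta/2\big\}.$$
Let $\mathbb P$ be the joint law of $(\theta,Y)$ when $\theta$ is drawn from $\Pi(\cdot\mid H)$ and $Y=(Y_1,\dots,Y_n)$ is a sample from $G_\theta$.

*Step 2: a center for the reflection.* Put $Z_j=n^{-1}\sum_i\psi_j(Y_i)$ and $\hat\theta_j=\lambda_jZ_j$. Given $\theta$, the variable $g_{\hat\theta}(v)$ has mean $g_{\lambda\theta}(v)$. It is an average of independent variables bounded by $2d$, each with second moment at most $4d$.

Similarly, $G_n(v)-G_{\hat\theta}(v)$ has mean $G_\theta(v)-G_{\lambda\theta}(v)$. It is the average of the $\xi_v(Y_i)$, where
$$\xi_v(y)=I(y\le v)-v-\sum_{j\le d}\lambda_j\Psi_j(v)\psi_j(y).$$
Here $|\xi_v|\le CL$, and Parseval's identity gives
$$\int_0^1\xi_v^2=\sum_{j\le d}(1-\lambda_j)^2\Psi_j(v)^2+\sum_{j>d}\Psi_j(v)^2\le\frac Cd .$$
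Apply Bernstein's inequality on the grid $\{i/n\}$. With probability tending to one, the deviations of these two processes from their means are at most $C\sqrt{dL/n}=o(\rho)$ and $C\sqrt{L/(nd)}=o(\eta)$, respectively. The first bound extends to $[0,1]$ as in Step 1. The resulting bound on $G_n-G_{\hat\theta}$ extends because $G_n$ is monotone and $G_{\hat\theta}$ is then $2$-Lipschitz. Therefore $\mathbb P(Y\in E)\to1$, where
$$E=\big\{Y:\ \|g_{\hat\theta}\|\le2\rho,\ \|G_n-G_{\hat\theta}\|\le\eta\big\}.$$

*Step 3: the reflection.* Let $\iota(\theta,Y)=(2\hat\theta-\theta,Y)$ and
$$W=\big\{(\theta,Y)\in H\times E:\ \|T-G_\theta\|<\|G_n-G_\theta\|-\eta\big\}.$$
The sets $W$ and $\iota W$ are disjoint. Otherwise, for some $(\theta,Y)$ and $\theta'=2\hat\theta-\theta$, we would have
$$2\|G_\theta-G_{\hat\theta}\|\le\|T-G_\theta\|+\|T-G_{\theta'}\|<\|G_n-G_\theta\|+\|G_n-G_{\theta'}\|-2\eta\le2\|G_\theta-G_{\hat\theta}\| .$$

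Consider the measure
$$\mathbb Q(d\theta,dY)=\exp\Big(n\sum_j\theta_jZ_j-\frac n2\sum_j\theta_j^2\Big)\,\Pi(d\theta)\,dY\qquad\text{on }\mathbb R^d\times[0,1]^n.$$
For fixed $Y$, its density in $\theta$ is proportional to a Gaussian density centered at $\hat\theta$. Hence $\iota$ preserves $\mathbb Q$.

On $W\cup\iota W$ we have $\|g_\theta\|\le5\rho$. For such $\theta$, the integral of the exponential factor over $Y$ equals
$$\Big(\int_0^1e^{g_\theta}\Big)^n\exp\Big(-\frac n2\int_0^1g_\theta^2\Big)\le e^{Cn\rho^3}.$$
Consequently $2\mathbb Q(W)=\mathbb Q(W\cup\iota W)\le1+o(1)$.

Finally, for $\theta\in H$,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\log\Pi(H)+\sum_{i=1}^n\big\{g_\theta-\log(1+g_\theta)\big\}(Y_i)-\frac n2\int_0^1g_\theta^2 .$$
Given $\theta$, the last two terms together have mean $O(n\rho^3)$ and variance $O(n\rho^4)$. Thus $d\mathbb Q/d\mathbb P\to1$ in $\mathbb P$-probability, and $\mathbb P(W)\le1/2+o(1)$. Since $\mathbb P(Y\notin E)\to0$, the prior average of the probability in Theorem 3 is at most $1/2+o(1)$. The same bound holds for its infimum over $\mathcal G$. □
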